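# Which unitarily invariant norms admit optimal scaling for the matrix equation $X+A^*\widehat X^{-1}A=Q$?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the equation $X+A^*\widehat X^{-1}A=Q$, where $Q$ is positive definite of order $n$, $A$ is $mn\times n$, and $\widehat X=I_m\otimes X$. A known way to bound the perturbation of the maximal solution in a unitarily invariant norm is to scale the equation by a positive definite matrix $P$ so that its linearization becomes a contraction. We ask in which norms such a $P$ exists whenever the linearization has spectral radius less than one. For $n\ge3$ and $m\ge2$ these are exactly the multiples of the Schatten norms, and for them $P$ is explicit. Over all norms and equations, the largest ratio of the best contraction factor to the spectral radius is $(1+o(1))\min\{\sqrt m,n^{1/4}\}$ as $n\to\infty$. It is exactly $\sqrt m$ if $n\ge m(m+1)$. For $m\ge\sqrt n$, the largest ratio for a given norm is polynomially equivalent, with absolute constants, to its distance from the Schatten norms. We also derive a perturbation bound that applies in every Schatten norm whenever the spectral radius is less than one.

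**Keywords:** Nonlinear matrix equation; Maximal solution; Perturbation bounds; Unitarily invariant norms; Optimal scaling.

**AMS Subject Classification:** 15A24; 15A60; 47H14

## 1 Introduction

We study the choice of the norm in the perturbation analysis of the equation
$$X+A^*\widehat X^{-1}A=Q,\tag{1}$$
where $Q$ is an $n\times n$ positive definite matrix, $A=(A_1^T,\dots,A_m^T)^T$ has $n\times n$ blocks, and $\widehat X=I_m\otimes X$. In terms of the blocks, Eq. (1) reads $X+\sum_{i=1}^mA_i^*X^{-1}A_i=Q$.

He and Long [13] showed that if Eq. (1) has a positive definite solution, then it has a maximal one, $X_L$. For $m=1$, perturbation bounds for $X_L$ were obtained by Xu [22] and by Hasanov and Ivanov [12], and a scaling matrix $P$ was introduced in [10]. Bounds for general $m$, in the spectral or Frobenius norm, are given in [7, 15].

Hasanov [11] extended the results of [10, 12] to all $m$ and all unitarily invariant norms. His bounds require a certain product, which majorizes the norm of the scaled linearization, to be less than one. This product involves the quotient $\theta_U(m)=\|\widehat Z\|_U/\|Z\|_U$, and the best choice of $P$ is left open. For Schatten norms the quotient is independent of $Z$, but for other norms it need not be. This suggests a question that comes before the choice of $P$: *in which norms does a suitable $P$ always exist?*

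The closest classical result is that of Stoer and Witzgall [19] (see also [1]). It says that the $\ell_p$ operator norm of a positive matrix can be reduced to its spectral radius by a diagonal similarity. Friedland [9] minimizes over all absolute norms instead of fixing one. The $\ell_p$ norms have been characterized by associativity (Bohnenblust [6]), by contractive projections onto all sublattices (Ando [2]), and by exact multiplicativity on sequences of unbounded length (Aubrun and Nechita [3]). We know of no earlier converse to the theorem of Stoer and Witzgall, and of no estimate of the loss in a general unitarily invariant norm.

We measure this loss by a constant $\kappa_m(U)\ge1$, the worst ratio of the best contraction factor to the spectral radius. Our main results are the following.

- For $n\ge3$ and $m\ge2$, $\kappa_m(U)=1$ exactly for the multiples of the Schatten norms (Theorem 3.2).
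- The largest value of $\kappa_m(U)$ is $(1+o(1))\min\{\sqrt m,n^{1/4}\}$ as $n\to\infty$ (Theorem 3.5).
- For $m\ge\sqrt n$, $\kappa_m(U)\le d(U)\le144\,\kappa_m(U)^{12}$, where $d(U)$ is the distance to the Schatten norms (Theorem 3.6).

Section 2 states the problem and collects the tools. Section 3 contains the main results and a perturbation bound that includes those of [11]. Two examples are worked out in Section 4, and Section 5 contains concluding remarks.

Throughout, $n\ge2$. We write $\|\cdot\|_p$ for the Schatten and $\ell_p$ norms, $1\le p\le\infty$, $\|\cdot\|$ for the spectral norm, and $\rho(\cdot)$ for the spectral radius. A unitarily invariant norm $\|\cdot\|_U$ is given by a symmetric gauge function $\phi$ on $\mathbb R^n$, applied to the $n$ singular values of an $n\times n$ or $mn\times n$ matrix [5]. We normalize by $\phi(e_1)=1$, so that $\|Z\|\le\|Z\|_U$. The dual of $\phi$ is $\phi^*$. Short vectors are padded with zeros, and $\mathbf 1_k$ is the vector of $k$ ones; recall that $\phi(\mathbf 1_k)\phi^*(\mathbf 1_k)=k$. For a linear map $\Psi$ on the complex $n\times n$ matrices, $\|\Psi\|_U$ is the induced norm and $\Psi^*$ is the adjoint for the trace inner product. Finally, for $W_0,W_1>0$,
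$$W_0\#_tW_1=W_0^{1/2}\big(W_0^{-1/2}W_1W_0^{-1/2}\big)^tW_0^{1/2}.$$

## 2 Statement of the problem and preliminaries

Let $X$ be a positive definite solution of Eq. (1). Put $C=\widehat X^{-1}A$, with blocks $C_i$, and
$$\Phi(Z)=C^*\widehat ZC=\sum_{i=1}^mC_i^*ZC_i .\tag{2}$$
This is the derivative of $X\mapsto Q-A^*\widehat X^{-1}A$ at the solution. We call $X$ *stable* if $\rho(\Phi)<1$.

The perturbed equation has coefficients $\tilde A=A+\Delta A$ and $\tilde Q=Q+\Delta Q$, with $\Delta Q$ Hermitian. Let $\tilde X=X+E>0$ and $R=\Delta A-\widehat EC$. Substituting $\tilde A=\widehat{\tilde X}C+R$ gives
$$\tilde Q-\tilde A^*\widehat{\tilde X}^{-1}\tilde A-X=\Delta Q-\Delta A^*C-C^*\Delta A+\Phi(E)-R^*\widehat{\tilde X}^{-1}R.\tag{3}$$

**Lemma 2.1** [11, Lemma 2.4]. *A stable solution is maximal among the positive definite solutions.*

**Proof.** If $X+E$ is another one, then (3) with $\Delta A=0$ and $\Delta Q=0$ gives $E-\Phi(E)\le0$. Applying the positive map $\sum_{k\ge0}\Phi^k$ yields $E\le0$. $\square$

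For nonsingular $S$ let $\Phi_S(Z)=S^{-1}\Phi(SZS^*)S^{-*}$. The substitution $X=PYP$ with $P>0$ gives an equation of the same form, with coefficients $\widehat P^{-1}AP^{-1}$ and $P^{-1}QP^{-1}$. It replaces $C$ by $\widehat PCP^{-1}$ and $\Phi$ by $\Phi_P$. Define
$$\gamma_U(\Phi)=\inf_{P>0}\|\Phi_P\|_U,\qquad \kappa_m(U)=\sup_\Phi\frac{\gamma_U(\Phi)}{\rho(\Phi)},$$
where the supremum is over all maps (2) with $\rho(\Phi)>0$. Since $\Phi_P$ is similar to $\Phi$, we have $\kappa_m(U)\ge1$. Zero blocks are allowed, so $\kappa_m(U)$ is nondecreasing in $m$.

Every map (2) with $\rho(\Phi)<1$ comes from an equation: take $A=C$ and $Q=I+C^*C$, so that $X_L=I$. Hence, for every $r$ with $1/\kappa_m(U)<r<1$, there is an equation with $\rho(\Phi)=r$ for which no $\Phi_P$ is a contraction. If $0<\rho(\Phi)<1/\kappa_m(U)$, then some $\Phi_P$ is a contraction.

Our first question is: *when is $\kappa_m(U)=1$?* The second is: *how large can $\kappa_m(U)$ be, and what determines its size?* For the latter we use the distance
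$$d(U)=\min_{1\le p\le\infty}\ \max_{x,y\ne0}\frac{\phi(x)}{\|x\|_p}\,\frac{\|y\|_p}{\phi(y)}.$$

The following facts are known. For (a) see [17], and for (c) see [20]. The rank argument in (b) is also used in [14].

**Lemma 2.2.** *For every map (2):*

(a) $\|\Phi\|_\infty=\|\Phi(I)\|$, $\ \|\Phi\|_1=\|\Phi^*(I)\|$, *and* $\|\Phi\|_U\le\max\{\|\Phi\|_1,\|\Phi\|_\infty\}$;

(b) $\|\Phi\|_U\le\sqrt m\,\|\Phi\|_2$;

(c) $\|\Phi\|_U$ *is attained at a positive semidefinite matrix.*

**Proof.** (a) The equalities follow from $\|C^*\widehat ZC\|\le\|C\|^2\|Z\|$ and duality. The Ky Fan $k$-norm of $Z$ is $\min\{\|Z'\|_1+k\|Z''\|:Z=Z'+Z''\}$, so the inequality follows from Ky Fan dominance.

(b) For a unit vector $v$, the matrix $\Phi(vv^*)$ has rank at most $m$. Thus $v^*\Phi^*(I)v=\operatorname{tr}\Phi(vv^*)\le\sqrt m\,\|\Phi\|_2$. The same holds with $\Phi$ and $\Phi^*$ interchanged, and (a) applies.

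(c) Write $Z=Z_1^*Z_2$ with $Z_1^*Z_1=|Z^*|$ and $Z_2^*Z_2=|Z|$. The Cauchy–Schwarz inequality for $\|\cdot\|_U$ gives $\|\Phi(Z)\|_U^2\le\|\Phi(|Z^*|)\|_U\|\Phi(|Z|)\|_U$. $\square$

By the polar decomposition, $\|\Phi_S\|_U$ depends only on $W=SS^*$. We denote it by $g_U(W)$.

**Lemma 2.3.** *For $W_0,W_1>0$, $0\le t\le1$ and $1\le p\le\infty$,*
$$g_U(W_0\#_tW_1)\le g_U(W_0)^{1-t}g_U(W_1)^t,\qquad g_p(W_0\#_{1/p}W_1)\le g_\infty(W_0)^{1-1/p}g_1(W_1)^{1/p}.$$

**Proof.** Let $T=W_0^{-1/2}W_1W_0^{-1/2}$ and $\Psi=\Phi_{W_0^{1/2}}$. Consider the entire family of maps
$$F(z):Z\mapsto T^{-z/2}\,\Psi(T^{z/2}ZT^{z/2})\,T^{-z/2}.$$
Imaginary powers of $T$ are unitary, so $\|F(z)\|_U=g_U(W_0\#_{\operatorname{Re}z}W_1)$ in every unitarily invariant norm. The first inequality follows from the three lines theorem. The second follows from Stein's interpolation theorem for Schatten classes, used as in [4]. $\square$

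**Lemma 2.4.** *Let $\mathcal V$ be a finite set of diagonal matrices with diagonal entries $\pm1$. Suppose that only diagonal matrices commute with all of $\mathcal V$, and that $VC_iV=\pm C_i$ for all $V\in\mathcal V$ and all $i$. Then $\gamma_U(\Phi)$ is the infimum of $g_U(W)$ over diagonal $W>0$.*

**Proof.** For $V\in\mathcal V$ we have $\Phi_V=\Phi$, hence $g_U(VWV)=g_U(W)$. By Lemma 2.3, $W'=W\#_{1/2}(VWV)$ satisfies $g_U(W')\le g_U(W)$. The geometric mean is symmetric and respects unitary similarity. Therefore $W'$ commutes with $V$, and with each member of $\mathcal V$ that commutes with $W$. Applying this step to each $V$ in turn produces a diagonal matrix. $\square$

## 3 Optimal scaling and perturbation bounds

We begin with the Schatten norms. The next theorem is the matrix analogue of [19], obtained by the interpolation argument of [4].

**Theorem 3.1.** *Let $1\le p\le\infty$, and let $H,G>0$ satisfy $\Phi(H)\le rH$ and $\Phi^*(G)\le rG$. Then*
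$$P=\big(H\#_{1/p}G^{-1}\big)^{1/2}\tag{4}$$
*satisfies $\|\Phi_P\|_p\le r$. For any $r>\rho(\Phi)$ one can take the solutions of*
$$H-r^{-1}\Phi(H)=I,\qquad G-r^{-1}\Phi^*(G)=I,\tag{5}$$
*and then $\|\Phi_P\|_p<r$. In particular, $\gamma_p(\Phi)=\rho(\Phi)$.*

**Proof.** By Lemma 2.2(a),
$$g_\infty(H)=\|H^{-1/2}\Phi(H)H^{-1/2}\|\le r,\qquad g_1(G^{-1})=\|G^{-1/2}\Phi^*(G)G^{-1/2}\|\le r.$$
Now apply Lemma 2.3. The solutions of (5) are $\sum_kr^{-k}\Phi^k(I)$ and $\sum_kr^{-k}(\Phi^*)^k(I)$. They are positive definite, and for them both displayed inequalities are strict. $\square$

For a stable solution, $r=1$ in (5) already gives a contraction. If $\Phi$ is irreducible, then $\Phi$ and $\Phi^*$ have positive definite eigenvectors for the eigenvalue $\rho(\Phi)$ [8]. With these, (4) is an exact minimizer.

Now we answer the first question.

**Theorem 3.2.** *Let $n\ge3$ and $m\ge2$. The following are equivalent:*

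(i) *for every Eq. (1) with a stable solution, there is $P>0$ with $\|\Phi_P\|_U<1$;*

(ii) $\kappa_m(U)=1$;

(iii) $\|\cdot\|_U$ *is a Schatten norm.*

**Proof.** Theorem 3.1 shows that (iii) implies (i), and we saw in Section 2 that (i) implies (ii). Assume (ii).

*Step 1: contractive projections.* For $0<w<1$ take
$$C_1=\begin{pmatrix}\sqrt w&0\\0&\sqrt{1-w}\end{pmatrix}\oplus I_{n-2},\qquad C_2=\begin{pmatrix}0&\sqrt w\\ \sqrt{1-w}&0\end{pmatrix}\oplus0,$$
and let the other blocks be zero. Then $\Phi(I)=I$, so $\rho(\Phi)=1$. Lemma 2.4 applies with all diagonal sign matrices. For $P^2=\operatorname{diag}(d_j)$, the map $\Phi_P$ acts on diagonal matrices as
$$\Pi=uv^T\oplus I_{n-2},\qquad u=(1/d_1,1/d_2)^T,\quad v=\big(w/u_1,(1-w)/u_2\big)^T.$$
The matrix $\Pi$ depends only on $u_1/u_2$, and its norm tends to infinity as this ratio tends to $0$ or $\infty$. Since $\gamma_U(\Phi)=1$, there is a positive vector $u=u(w)$ such that
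$$\phi(\Pi x)\le\phi(x)\quad\text{for all }x\in\mathbb R^n.\tag{6}$$

*Step 2: the sections of the norm are homothetic.* Fix $x'\in\mathbb R^{n-2}$ and $c>\phi(0,0,x')$, and put
$$\mathcal K=\{x\in\mathbb R^2:\phi(x,x')\le c\},\qquad \mathcal L=\{y\in\mathbb R^2:(e^{y_1},e^{y_2})\in\mathcal K\}.$$
The set $\mathcal L$ is nonempty, closed and bounded above, and it is stable under decreasing a coordinate. It is convex by the arithmetic–geometric mean inequality and the monotonicity of $\phi$. Hence $\mathcal L$, and with it $\mathcal K$, is determined by the continuous convex function
$$h(w)=\sup_{y\in\mathcal L}\big(wy_1+(1-w)y_2\big),\qquad0\le w\le1.$$

Let $0<w<1$, and let $x\in\mathcal K$ be positive. By (6), $(v^Tx)u\in\mathcal K$. Moreover,
$$v^Tx\ge(x_1/u_1)^w(x_2/u_2)^{1-w}.$$
So replacing $x$ by $(v^Tx)u$ does not decrease $x_1^wx_2^{1-w}$. The supremum $h(w)$ is therefore attained at the last point of $\mathcal K$ on the ray through $u$. It follows that $\ln(u_1/u_2)$ is a subgradient of $h$ at $w$.

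This subgradient does not depend on $x'$ or $c$. Thus any two of the functions $h$ have the same derivative almost everywhere and differ by a constant. The sets $\mathcal L$ are then translates of each other along $(1,1)$. So each $\mathcal K$ is a dilate of the unit ball of $f(x_1,x_2):=\phi(x_1,x_2,0)$. Consequently $\phi(x_1,x_2,x')$ depends on $(x_1,x_2)$ only through $f$, that is,
$$\phi(x_1,x_2,x')=\phi\big(f(x_1,x_2),0,x'\big).\tag{7}$$

*Step 3: Bohnenblust's argument* [6]. Since $n\ge3$, (7) and the symmetry of $\phi$ show that $f$ is associative on $[0,\infty)$. Define $a_1=1$ and $a_{j+1}=f(a_j,1)$. Associativity and homogeneity give $a_{j+k}=f(a_j,a_k)$ and $a_{jk}=a_ja_k$. A nondecreasing sequence with the last property has the form $a_j=j^s$, and $0\le s\le1$ because $1\le a_2\le2$.

If $s=0$, then $f(1,1)=1$, so $f$ is the $\ell_\infty$ norm. Otherwise $f(j^s,k^s)=(j+k)^s$, and by homogeneity and continuity $f$ is the $\ell_{1/s}$ norm. Repeated use of (7) gives (iii). $\square$

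The proof also gives a converse to the theorem of Stoer and Witzgall. Let $n\ge3$, and suppose that the $\phi$-operator norm of every nonnegative matrix can be brought arbitrarily close to its spectral radius by diagonal similarities. Then $\phi$ is an $\ell_p$ norm.

We turn to the second question. The next lemma shows that $\kappa_m(U)$ controls the dependence of $\theta_U(m)$ on $Z$, which is the case $a=\mathbf 1_m$, provided that $Z$ has rank at most $n/(m+1)$. The factorization $w_i=u_iv_i$ in its proof is in the spirit of Lozanovskii [16].

**Lemma 3.3.** *Let $N\le m$ and $k(N+1)\le n$. For all $a\in\mathbb R^N$ and all nonzero $x,x'\in\mathbb R^k$,*
$$\frac{\phi(x\otimes a)}{\phi(x)}\le\kappa_m(U)^2\,\frac{\phi(x'\otimes a)}{\phi(x')}.$$

**Proof.** Put $\psi_x(b)=\phi(x\otimes b)/\phi(x)$, which is an absolute norm on $\mathbb R^N$. We may assume that $a\ge0$ and $a\ne0$. Choose $z\ge0$ with $z^Ta=\psi_x(a)$ and $z^Tb\le\psi_x(b)$ for all $b$. Then $w_i=a_iz_i/\psi_x(a)$ defines a probability vector. With $e_0,\dots,e_N$ the standard basis of $\mathbb C^{N+1}$, take
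$$C_i=\Big(I_k\otimes\big(\sqrt{w_i}\,e_ie_0^T+e_0e_i^T\big)\Big)\oplus0,\qquad i=1,\dots,N.\tag{8}$$
The projection $I_{k(N+1)}\oplus0$ equals $\Phi(I)$ and is fixed by $\Phi$. So $\rho(\Phi)=1$.

Let $K>\gamma_U(\Phi)$. Lemma 2.4 applies with the matrices $(V_1\otimes V_2)\oplus V_3$, where the $V_j$ are diagonal sign matrices. Hence $g_U(W)\le K$ for a diagonal $W$. On diagonal matrices, $g_U$ is a log-convex function of $\ln W$ by Lemma 2.3. It is also invariant under permutations of the $k$ copies in (8). Averaging $\ln W$ over these permutations, we may assume that the leading block of $W$ is $I_k\otimes\operatorname{diag}(d_0,\dots,d_N)$.

Put $u_i=d_0/d_i$ and $v_i=w_i/u_i$. On each copy, the scaled map sends $\operatorname{diag}(t_0,t_1,\dots,t_N)$ to
$$\operatorname{diag}\Big(\sum_{i=1}^Nv_it_i,\ u_1t_0,\dots,u_Nt_0\Big).$$
Apply it to the diagonal matrices of $x\otimes(1,0)$ and $x'\otimes(0,a)$. We obtain $\psi_x(u)\le K$ and $v^Ta\le K\psi_{x'}(a)$. Since $w_i^2=u_iv_i\,a_iz_i/\psi_x(a)$, the Cauchy–Schwarz inequality gives
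$$\psi_x(a)=\psi_x(a)\Big(\sum_iw_i\Big)^2=\Big(\sum_i\sqrt{u_iz_i}\sqrt{v_ia_i}\Big)^2\le(z^Tu)(v^Ta)\le K^2\psi_{x'}(a).$$
Now let $K$ decrease to $\gamma_U(\Phi)$, which is at most $\kappa_m(U)$. $\square$

Distance estimates between symmetric norms are a classical subject; see [21]. We need the following one with an asymptotically exact constant, and we prove it directly.

**Lemma 3.4.** *For every unitarily invariant norm, $d(U)\le1+e^{1/\ln n}\,n^{1/4}$.*

**Proof.** Write $\phi(\mathbf 1_n)=n^s$ and $\phi^*(\mathbf 1_n)=n^t$, where $s+t=1$. The distance is unchanged by duality, so assume $s\le t$. If $s=0$, then $\phi$ is the $\ell_\infty$ norm and there is nothing to prove. Otherwise we compare $\phi$ with the $\ell_{1/s}$ norm.

It suffices to bound $\phi(x)\phi^*(y)$ for $x_i=\mu_i^s$ and $y_j=\nu_j^t$, where $\mu,\nu$ are positive probability vectors. This product is the $\phi$-operator norm of $xy^T$. Put
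$$\eta_i=\sum_{j:\,\nu_j\le\mu_i}\nu_j,\qquad\zeta_j=\sum_{i:\,\mu_i<\nu_j}\mu_i,\qquad\text{so that}\quad\sum_i\mu_i\eta_i+\sum_j\nu_j\zeta_j=1.$$
With $\lambda=tn^{st}$, define
$$\alpha_i=s\Big(\frac{t\eta_i}\lambda\Big)^{t/s}\mu_i,\qquad\beta_j=t\Big(\frac{s\zeta_j}\lambda\Big)^{s/t}\nu_j,\qquad T_{ij}=\max\{x_iy_j-\alpha_i-\beta_j,\,0\}.$$

If $\nu_j\le\mu_i$, then $x_iy_j\le\mu_i$. In this case the weighted arithmetic–geometric mean inequality also gives $x_iy_j\le\alpha_i+\lambda\nu_j/\eta_i$. Arguing symmetrically in the other case, we find
$$T_{ij}\le\min\{\mu_i,\lambda\nu_j/\eta_i\}\quad\text{if }\nu_j\le\mu_i,\qquad T_{ij}\le\min\{\nu_j,\lambda\mu_i/\zeta_j\}\quad\text{if }\mu_i<\nu_j.$$
So all row and column sums of $T$ are at most $1+\lambda$. By weak majorization, its $\phi$-operator norm is at most $1+\lambda$.

Entrywise, $0\le xy^T\le T+\alpha\mathbf 1_n^T+\mathbf 1_n\beta^T$. Therefore
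$$\phi(x)\phi^*(y)\le1+\lambda+n^t\sum_i\alpha_i+n^s\sum_j\beta_j\le1+n^{st}\Big(t+s\sum_i\mu_i\eta_i^{t/s}+t\sum_j\nu_j\zeta_j^{s/t}\Big).$$
We have $\eta_i^{t/s}\le\eta_i$ and, by concavity, $t\zeta_j^{s/t}\le s\zeta_j+t-s$. So the last bracket is at most $1+\delta$, where $\delta=t-s$. Finally, $st=(1-\delta^2)/4$ and
$$(1+\delta)n^{-\delta^2/4}\le\exp\big(\delta-\tfrac14\delta^2\ln n\big)\le e^{1/\ln n}.\qquad\square$$

**Theorem 3.5.** *Let $N$ be the largest integer with $N(N+1)\le n$. Then*
$$\min\{\sqrt m,\sqrt N\}\le\sup_U\kappa_m(U)\le\min\big\{\sqrt m,\ 1+e^{1/\ln n}n^{1/4}\big\}.$$
*Hence the supremum is $(1+o(1))\min\{\sqrt m,n^{1/4}\}$ as $n\to\infty$, uniformly in $m$. If $n\ge m(m+1)$, it equals $\sqrt m$ and is attained by the Ky Fan $m$-norm.*

**Proof.** Theorem 3.1 with $p=2$ and Lemma 2.2(b) give $\kappa_m(U)\le\sqrt m$. If $p$ realizes $d(U)$, then $\|\Phi_P\|_U\le d(U)\|\Phi_P\|_p$ for every $P$. So Theorem 3.1 also gives
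$$\kappa_m(U)\le d(U),\tag{9}$$
and Lemma 3.4 completes the upper bound.

For the lower bound let $l=\min\{m,N\}$, and let $\phi$ be the sum of the $l$ largest moduli. Apply Lemma 3.3 in $\mathbb R^l\otimes\mathbb R^l$ with $a=\mathbf 1_l$, $x=e_1$ and $x'=\mathbf 1_l$. The two quotients equal $l$ and $1$, so $\kappa_m(U)^2\ge l$. The asymptotic formula follows from $N>\sqrt n-2$. $\square$

In particular $\kappa_1(U)=1$ for every norm. Thus the obstruction does not occur for the equation studied in [10, 12].

The next result reverses (9) without any dependence on the dimension. High tensor powers, which are used in [3], do not fit in $\mathbb R^n$, and we use a single tensor square instead.

**Theorem 3.6.** *If $m\ge\sqrt n$, then every unitarily invariant norm satisfies*
$$\kappa_m(U)\le d(U)\le144\,\kappa_m(U)^{12}.$$

**Proof.** The left inequality is (9). Always $d(U)\le n$, so we may assume $n\ge6$. Let $N$ be as in Theorem 3.5. Then $2\le N\le m$ and $n<(N+1)(N+2)\le3N^2$.

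Put $K=\kappa_m(U)^2$. Lemma 3.3, with one of $x,x'$ equal to $e_1$, gives
$$K^{-1}\phi(x)\phi(a)\le\phi(x\otimes a)\le K\phi(x)\phi(a),\qquad x,a\in\mathbb R^N.\tag{10}$$
Define $p$ by $\phi(\mathbf 1_N)=N^{1/p}$, and let $b_j$ be the maximum of $\phi(x)/\|x\|_p$ over nonzero $x\in\mathbb R^j$. The left inequality in (10), with $a=x$, yields
$$b_N^2\le Kb_{N^2}.\tag{11}$$

Let $x\in\mathbb R^{N^2}$ be nonnegative and nonincreasing, and put $y=(x_N,x_{2N},\dots,x_{(N-1)N})$. Then $N^{1/p}\|y\|_p\le\|x\|_p$. The last $N^2-N$ entries of $x$ are dominated by those of $y\otimes\mathbf 1_N$. Hence, by (10),
$$\phi(x)\le\phi(x_1,\dots,x_N)+KN^{1/p}\phi(y)\le(1+K)\,b_N\|x\|_p.$$
So $b_{N^2}\le(1+K)b_N$. With (11), this gives $b_N\le K(1+K)$ and $b_{N^2}\le K(1+K)^2\le4K^3$. Splitting a vector of $\mathbb R^n$ into three parts, we obtain $\phi(x)\le12K^3\|x\|_p$ for all $x$.

The adjoint of a map (2) is again such a map, and $(\Phi_P)^*=(\Phi^*)_{P^{-1}}$. Therefore the dual norm has the same constant $\kappa_m$. Also $\phi^*(\mathbf 1_N)=N^{1/q}$, where $1/p+1/q=1$. The same argument gives $\phi^*(x)\le12K^3\|x\|_q$, that is, $\|x\|_p\le12K^3\phi(x)$. Thus $d(U)\le144K^6$. $\square$

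Some growth condition on $m$ is needed here, since $\kappa_m(U)\le\sqrt m$ while $d(U)$ can be of order $n^{1/4}$.

Finally, we show that the condition $\|\Phi_P\|_U<1$ alone is enough for a perturbation bound. The fixed point scheme is that of [11, 12]. The identity (3) lets us estimate the nonlinear term through $\Phi_P$ as well.

**Theorem 3.7.** *Let $X_L$ be a positive definite solution of Eq. (1), and let $P>0$ satisfy $\|\Phi_P\|_U\le\gamma<1$. Put*
$$\xi=\|PX_L^{-1}P\|,\qquad c=\|\widehat{PX_L^{-1}}AP^{-1}\|,$$
$$\delta_A=\xi\|\widehat P^{-1}\Delta AP^{-1}\|_U,\qquad\delta_Q=\xi\|P^{-1}\Delta QP^{-1}\|_U,\qquad\omega=\gamma+2c\delta_A+\delta_A^2.$$
*If*
$$\delta_Q+2\sqrt\omega<1+\gamma,\tag{12}$$
*then the perturbed equation has a stable, and hence maximal, solution $\tilde X_L$, and*
$$\|P^{-1}(\tilde X_L-X_L)P^{-1}\|_U\le\frac{1-\gamma+\delta_Q-\sqrt{(1+\gamma-\delta_Q)^2-4\omega}}{2\xi}.\tag{13}$$
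*For a stable solution and a Schatten norm, (4) and (5) with $r=1$ provide such a $P$.*

**Proof.** After scaling we may take $P=I$. Write $X=X_L$. Let $w$ be the larger root of $w^2-(1+\gamma-\delta_Q)w+\omega$. By (12), the roots are real and $w>\sqrt\omega$. The polynomial is nonnegative at $1$ and its vertex lies to the left of $1$, so $w\le1$. Put $t=1-w$. The right side of (13) is $t/\xi$.

Let $E$ be Hermitian with $\xi\|E\|_U\le t$. Then $\tilde X=X+E>0$ and $\|\tilde X^{-1}\|\le\xi/w$. Since
$$R^*R=\Delta A^*\Delta A-\Delta A^*\widehat EC-C^*\widehat E\Delta A+\Phi(E^2)$$
and $\|\widehat E\|\le\|E\|_U$, we have $\xi^2\|R^*R\|_U\le\delta_A^2+2c\delta_At+\gamma t^2$. Denote either side of (3) by $M(E)$. Then
$$\xi\|M(E)\|_U\le\delta_Q+2c\delta_A+\gamma t+\frac{\delta_A^2+2c\delta_At+\gamma t^2}{w}=\delta_Q-\gamma+\frac\omega w=t.$$
By Brouwer's theorem, $M$ has a fixed point $E$ in this ball. The matrix $\tilde X=X+E$ solves the perturbed equation.

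It remains to prove stability. Let $B=\widehat X^{-1}\Delta A$ and $J=\tilde X^{-1}X$, so that $\|B\|_U\le\delta_A$ and $\|J\|\le1/w$. The linearization at $\tilde X$ is
$$\tilde\Phi(Z)=(C+B)^*\widehat{J^*ZJ}\,(C+B).$$
Expanding the product gives $\|\tilde\Phi\|_U\le\omega/w^2<1$, and Lemma 2.1 applies. The last assertion is Theorem 3.1. $\square$

**Remark 3.8.** Let $C_P=\widehat PCP^{-1}$, and read $\theta_U(m)$ as the maximum of $\|\widehat Z\|_U/\|Z\|_U$ over $Z$. Theorem 3.5 of [11] uses the quantity
$$\gamma'=c\,\min\{\theta_U(m)\,c,\ \|C_P\|_U\}\ge\max\{\|\Phi_P\|_U,\,c^2\}.$$
Its hypotheses are $\gamma'<1$ and $2\delta_A+\delta_Q<(1-\sqrt{\gamma'})^2$. These imply (12) with $\gamma=\gamma'$, and (13) multiplied by $\|P\|^2$ is then the bound of [11].

Condition (12) says that $t^2-(1-\gamma+\delta_Q)t+\delta_Q+2c\delta_A+\delta_A^2$ is negative somewhere in $(0,1)$. The right side of (13) is its smaller root divided by $\xi$. So lowering $\gamma$ from $\gamma'$ to $\|\Phi_P\|_U$ preserves (12) and can only improve the bound.

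## 4 Examples

Both examples can be computed exactly.

**Example 4.1.** Let $m\ge2$, $n=m(m+1)$ and $0<\tau<1$. Consider Eq. (1) with
$$A_i=\tau^{1/2}m^{-1/4}\,I_m\otimes(e_ie_0^T+e_0e_i^T),\qquad Q=I+A^*A.$$
The matrix $I$ is a solution, and $\Phi^*=\Phi$. For $H=I_m\otimes\operatorname{diag}(\sqrt m,1,\dots,1)$ we have $\Phi(H)=\tau H$. Thus $\rho(\Phi)=\tau$ and $X_L=I$.

In the Schatten $p$-norm, $P=H^{1/2-1/p}$ is optimal, and Theorem 3.7 applies with $\gamma=\tau$ for every $\tau<1$.

In the Frobenius norm, the bound of [11] is not applicable for any $P$ once $\tau\ge m^{-1/2}$. Indeed, $c^2=\|\Phi_P\|_\infty\ge\tau$. Since the $A_i$ are Hermitian, Schur's inequality gives $\|C_P\|_2^2\ge\sum_i\|A_i\|_2^2=2m^{3/2}\tau$. Hence $\gamma'\ge\sqrt m\,\tau$.

In the Ky Fan $m$-norm, the obstruction lies in the norm itself. The map $\tau^{-1}\Phi$ is a diagonal scaling of (8) with $k=N=m$ and $w_i=1/m$. This is the map which the proof of Lemma 3.3 constructs for the data used in Theorem 3.5. Together with Lemma 2.2(b), that proof gives $\gamma_U(\Phi)=\sqrt m\,\tau$. So for $\tau\ge m^{-1/2}$ no scaling makes the linearization a contraction.

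**Example 4.2.** The assumption $n\ge3$ in Theorem 3.2 is necessary. On $2\times2$ matrices let
$$\|Z\|_U^2=\tfrac12\big(\|Z\|_1^2+\|Z\|_2^2\big)=\|Z\|_1^2-|\det Z|.$$
This is not a Schatten norm, because $\phi(1,\varepsilon)=1+\varepsilon/2+O(\varepsilon^2)$ as $\varepsilon\downarrow0$. We show that $\kappa_m(U)=1$ for all $m$.

By Lemma 2.2(c), adding $\varepsilon\operatorname{tr}(Z)I$ to $\Phi(Z)$ does not decrease any $\|\Phi_P\|_U$. By continuity of the spectral radius, it therefore suffices to treat irreducible maps, with any number of terms. Scale by the positive definite eigenvector [8] and divide by $\rho(\Phi)$. We may then assume that $\Phi(I)=I$ and $\Phi^*(\sigma)=\sigma$, where $\sigma>0$ and $\operatorname{tr}\sigma=1$.

By the intermediate value theorem, there is $b\in(0,\frac12)$ such that $D=(1-2b)\sigma+bI$ has determinant $2b$. Let $Z\ge0$, put $\tau=\operatorname{tr}\sigma Z$, and write the eigenvalues of $Z$ as $\tau+\alpha$ and $\tau-\beta$ with $\alpha,\beta\ge0$. Then
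$$\|D^{1/2}ZD^{1/2}\|_U^2=(\operatorname{tr}DZ)^2-2b\det Z=(1-2b)\tau^2+b^2(\alpha^2+\beta^2)+2b(1-b)\alpha\beta.$$
The map $\Phi$ preserves $\tau$. Being positive and unital, it increases neither $\alpha$ nor $\beta$. By Lemma 2.2(c), $\|\Phi_P\|_U\le1$ for $P=D^{-1/2}$.

## 5 Concluding remarks

For $n\ge3$ and $m\ge2$, contraction after scaling covers all stable solutions of Eq. (1) in the Schatten norms and in no other normalized unitarily invariant norm. In the Schatten norms, a suitable $P$ is obtained from two linear matrix equations and one weighted geometric mean. In an arbitrary unitarily invariant norm, the condition $\rho(\Phi)<m^{-1/2}$ is sufficient, and this threshold cannot be raised when $n\ge m(m+1)$.

Our negative results concern bounds that rest on a contraction. They do not exclude estimates through $(\mathrm{id}-\Phi)^{-1}$, such as those in [15, 18]. The matrix (4) optimizes the contraction factor, which decides whether the method applies, but it need not minimize the final error bound for a given perturbation. We do not claim that the exponent $12$ in Theorem 3.6 is sharp, and we have not classified the norms with $\kappa_m(U)=1$ for $n=2$.
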